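# LIMITS ON THE CONVERGENCE RATE OF SIEVE ESTIMATES IN REGRESSION

Claude

*Autonomous unpublished manuscript*

We study how fast a sieve estimate can converge when the criterion is given and both the sieve and a penalty may be chosen freely. For regression with i.i.d. additive errors, we prove an entropy lower bound on the error at the design points that holds for every sieve and every penalty. It covers smooth criteria and the usual nonsmooth convex ones, and it is determined by the criterion, however informative the likelihood may be. On Hölder classes with uniform design it is attained, under an identification condition and a moment condition. For absolute deviation regression with an error density of order $|y|^{-\gamma}$ at zero, an example of Shen and Wong (1994), the best rate over all sieves is $n^{-s/(2(1-\gamma)s+d)}$. This is polynomially faster than their bound and polynomially slower than the minimax rate. For sieves inside a fixed Hölder ball, we also find the best rate in this example over all convex criteria. It too is polynomially slower than the minimax rate.

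*Key words and phrases.* Method of sieves, lower bound, penalized M-estimate, singular error density, coupling, metric entropy.

## 1. Introduction

This paper asks how much can be gained by a good choice of sieve. Let
$$Y_i=\theta(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $\theta\in\Theta$ and the errors are i.i.d. with law $P$, independently of the design. Given a criterion $\ell\ge0$, a nonempty set of functions $\Theta_n$ and a penalty $J_n:\Theta_n\to[0,\infty)$, put
$$R_n(f)=\frac1n\sum_{i=1}^n\ell\big(Y_i-f(X_i)\big)+J_n(f).$$
A *sieve estimate* is a measurable choice of $\hat\theta_n\in\Theta_n$ with
$$R_n(\hat\theta_n)\le\inf_{f\in\Theta_n}R_n(f)+\eta_n.\tag{1.1}$$
Unless stated otherwise, $\Theta_n$ and $J_n$ are arbitrary. They may depend on $P$, $\Theta$ and the design, but not on the responses. They need not be convex, and $\Theta_n$ need not lie in $\Theta$.

Shen and Wong (1994) bounded the error of sieve estimates from above, using the means, variances and entropy of criterion differences. They observed that a sieve can usually restore the optimal rate where their bound for unrestricted optimization misses it. In their Example 1, Case 2, they also found that absolute deviation regression converges faster than usual when the error density is unbounded at zero. It is natural to ask how far a better analysis, or a better sieve, can push that rate. Minimax lower bounds do not give the answer, because they measure all the information in the likelihood and the criterion may use only part of it.

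Suppose that shifting the fit by $\delta$ changes the criterion by an amount with mean of order $\delta^{1+\kappa}$ and standard deviation of order $\delta$. Under the conditions of Theorem 1, no sieve or penalty has a worst-case error at the design points of smaller order than the solution of
$$\text{local entropy of }\Theta\text{ at scale }\delta\ \asymp\ n\delta^{2\kappa}.\tag{1.2}$$
This is Le Cam's equation, with the Hellinger distance replaced by the signal-to-noise ratio of the criterion difference. Theorem 2 shows that the bound is sharp on Hölder classes. Theorem 3 allows any convex criterion as well, for errors with an interior singularity and sieves inside a Hölder ball.

As an illustration, take the example of Shen and Wong with one uniform covariate, smoothness 2 and error density proportional to $|y|^{-3/4}$ on a bounded interval. Their theorem gives the rate $n^{-16/25}$. The true worst-case rate is $n^{-1}$, and no sieve or penalty improves it. For sieves inside a Hölder ball, no other convex criterion improves it either. Yet there is an estimate with rate $(\log n/n)^{4/3}$.

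Several kinds of earlier results are related. Birgé and Massart (1993), Chatterjee (2014) and Han and Wellner (2019) give lower bounds for optimization over particular sets. Zhang, Wainwright and Jordan (2017) and Celentano and Montanari (2022) treat linear least squares with separable and convex penalties, respectively. For unpenalized linear regression, Feng, Kao, Xu and Samworth (2024) find the smallest asymptotic variance over convex criteria. Compton and Schramm (2026) prove a barrier to exact recovery by convex criteria when some observations are noiseless. These last two results are the closest to Theorem 3. Closest in spirit to Theorem 1 is the work of Gribonval and Nikolova (2021). They show that, for multivariate non-Gaussian additive noise, some posterior means are not penalized least squares estimates for any penalty, but they give no rate.

It is classical that the mean and the median can miss the optimal rate in irregular location models; see Baraud, Birgé and Sart (2017). What we add, and have not found in the literature, is that in nonparametric regression this loss survives every choice of sieve and penalty, together with its exact order.

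Section 2 states the results, Section 3 applies them, and Section 4 contains the proofs.

## 2. Main results

Write $\|g\|_{n,q}=(n^{-1}\sum_i|g(X_i)|^q)^{1/q}$, with the maximum when $q=\infty$, and let $q'$ be the exponent conjugate to $q$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

### 2.1. General parameter spaces

Here the design is fixed and arbitrary.

**CONDITION D1.** The criterion $\ell$ is an indefinite integral of a function $\psi$, and $\psi(\varepsilon)$ is not almost surely constant. For some $A_1$, one of the following holds.

(a) $|\psi(u)-\psi(v)|\le A_1|u-v|$ for all $u,v$.

(b) $\psi$ is nondecreasing, and the inequality in (a) holds for all $v$ and all $u$ outside an interval $[u_-,u_+]$ with $\mathbb P(\varepsilon\le u_-)>0$ and $\mathbb P(\varepsilon\ge u_+)>0$.

**CONDITION D2.** Let $\omega(u,t)=\sup_{|v|\le t}|\psi(u+v)-\psi(u)|$. For some $\kappa\in(0,1]$ and $A_2$,
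$$\mathbb E\,\omega(\varepsilon,t)\le A_2t^\kappa,\qquad 0<t\le1.$$

Alternative (a) includes least squares and the Huber, Cauchy and biweight criteria, and it gives $\kappa=1$ for every error law. Alternative (b) includes absolute deviation and quantile criteria when the errors take both signs. For these, Condition D2 says that $\mathbb P(|\varepsilon|\le t)=O(t^\kappa)$.

**THEOREM 1.** *Assume Conditions D1 and D2, and fix $a,\zeta\in(0,1)$. There are constants $D\ge1$ and $c>0$, depending only on $\ell,P,a,\zeta$ and the constants in those conditions, with the following property. Let $1\le q\le2$ and $n^{-1/(2\kappa)}\le\delta\le1$. Let $T$ be a finite set of functions with*
$$\log|T|\ge Dn\delta^{2\kappa},\tag{2.1}$$
*such that all distinct $\theta,\theta'\in T$ satisfy*
$$\|\theta-\theta'\|_{n,2}\ge a\delta,\qquad\|\theta-\theta'\|_{n,q'}\le\delta,\qquad\|\theta-\theta'\|_{n,\infty}\le\delta^{1-\kappa}/D.\tag{2.2}$$
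*Then, for every sieve, every penalty and every estimate satisfying (1.1) with $\eta_n\le\delta^{1+\kappa}$,*
$$\frac1{|T|}\sum_{\theta\in T}\mathbb P_\theta\big(\|\hat\theta_n-\theta\|_{n,q}\le c\delta\big)\le\zeta.$$

**COROLLARY 1.** *Assume Conditions D1 and D2 with $\kappa=1$, and fix $a,\zeta\in(0,1)$ and $L\ge1$. There is $c>0$ for which the following holds. Let $\Theta$ be a convex class of functions bounded by $L$. Suppose that $(cn)^{-1/2}\le r\le1$ and that $\Theta$ contains at least $\exp(anr^2)$ functions whose mutual $\|\cdot\|_{n,2}$-distances lie in $[ar,r]$. Then every sieve estimate with $\eta_n\le cr^2$ satisfies*
$$\sup_{\theta\in\Theta}\mathbb P_\theta\big(\|\hat\theta_n-\theta\|_{n,2}>cr\big)\ge1-\zeta.$$

**REMARK 1.** The packing hypothesis of Corollary 1 is the one that governs minimax rates under Gaussian errors [Birgé (1983), Yang and Barron (1999)]. For sieve estimates, the Gaussian bound therefore persists under other error laws. This is so even when the laws of the data under different $\theta$ are mutually singular.

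**REMARK 2.** The proof constructs two dependent samples, with different regression functions, each having exactly its correct law. Adding the two inequalities (1.1) eliminates the sieve and the penalty. What remains is the monotonicity inequality familiar from convex analysis and incentive theory [Rochet (1987)]. The errors are coupled so that this inequality fails if both estimates are accurate. Fano's inequality is applied only to an artificial experiment that generates the coupling.

### 2.2. Hölder classes

From now on the $X_i$ are independent and uniform on $[0,1]^d$, and $\|\cdot\|_q$ is the $L_q$-norm on this cube. Fix $s>0$ and let $p$ be the largest integer below $s$. Let $\mathcal H(L)$ consist of the functions whose partial derivatives of orders $0,\dots,p$ are bounded by $L$, those of order $p$ being $(s-p)$-Hölder with constant $L$. We assume that $\mathcal H(L_1)\subset\Theta\subset\mathcal H(L)$ for some $L_1>0$. A sequence of sieves is called *smooth* if $\Theta_n\subset\mathcal H(L')$ for a fixed $L'$. Put
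$$\delta_n=n^{-s/(2\kappa s+d)}.$$

**CONDITION D3.** $\mathbb E|\psi(\varepsilon)|^{1+1/\kappa}<\infty$ and, for some $A_3>0$,
$$K(t):=\mathbb E[\ell(\varepsilon-t)-\ell(\varepsilon)]\ge A_3|t|^{1+\kappa},\qquad|t|\le2L.$$

**THEOREM 2.** *Assume Conditions D1 and D2.*

(a) *For each $\zeta\in(0,1)$ there is $c>0$ such that every sequence of sieve estimates with $\eta_n=o(\delta_n^{1+\kappa})$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{\theta\in\Theta}\mathbb P_\theta\big(\|\hat\theta_n-\theta\|_{n,1}>c\delta_n\big)\ge1-\zeta.$$
*For smooth sieves the same holds in $\|\cdot\|_1$, with $c$ depending also on $L'$.*

(b) *Assume also Condition D3, and let $J_n=0$ and $\eta_n=O(\delta_n^{1+\kappa})$. Let $\Theta_n\subset\Theta$ be a smallest $\delta_n$-net of $\Theta$ in the supremum norm or, if $s>d/2$, let $\Theta_n=\Theta$. Then $\|\hat\theta_n-\theta\|_{1+\kappa}$ and $\|\hat\theta_n-\theta\|_{n,1+\kappa}$ are $O_{\mathbb P}(\delta_n)$, uniformly over $\theta\in\Theta$.*

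**REMARK 3.** In the notation of Shen and Wong (1994), the underlying location problem has $2\alpha=1+\kappa$ and $\beta=1$. The exponent in (1.2) is thus $4\alpha-2\beta$. Their rate involves $\beta$ only through $\min(\alpha,\beta)$, so it takes no advantage of $\beta>\alpha$.

**REMARK 4.** A lower bound in $\|\cdot\|_1$ needs some restriction on the sieve. Given any estimate $\tilde\theta(y)$, redefine it to equal $y_i$ at $X_i$, and take the resulting functions, for $y\in\mathbb R^n$, as the sieve. Least squares then returns $\tilde\theta(Y)$ almost everywhere.

### 2.3. Free choice of a convex criterion

The next condition concerns only the errors. It splits their law into a central part, which may be singular, and a more regular part that extends beyond it. Let $d_H$ be the Hellinger distance.

**CONDITION D4.** For some $w\in[0,1)$, $u_0>0$, $\kappa\in(0,1]$ and $A_4$, we have $P=wP_1+(1-w)P_2$. The law $P_1$ is supported on $[-u_0,u_0]$, and the law $P_2$ charges both $(-\infty,-u_0)$ and $(u_0,\infty)$. For $0<t\le1$,
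$$\sup_uP_1[u,u+t]\le A_4t^\kappa,\qquad d_H\big(P_2,P_2(\cdot-t)\big)\le A_4t^\kappa.$$

**THEOREM 3.** *Assume Condition D4 and define $\delta_n$ with its $\kappa$. For each $n$, let $\ell_n:\mathbb R\to[0,\infty)$ be convex, let $\Theta_n\subset\mathcal H(L')$ be closed and let $J_n$ be lower semicontinuous, both in the supremum norm. Suppose all three are nonrandom. Let $\hat\theta_n$ minimize $R_n$, with ties broken lexicographically by the values along a fixed dense sequence in $[0,1]^d$. Then*
$$\liminf_{n\to\infty}\ \sup_{\theta\in\Theta}\mathbb P_\theta\big(\|\hat\theta_n-\theta\|_1\ge c\delta_n\big)\ge\tfrac17,$$
*where $c>0$ does not depend on $\ell_n$, $\Theta_n$ or $J_n$.*

**REMARK 5.** The minimizer exists by compactness. A convention on ties is needed because $\ell_n\equiv0$ is allowed. Any upper bound valid for all solutions of (1.1) applies to this particular solution.

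## 3. Examples

**EXAMPLE 1** (Regression with a singular error density). Let the errors have density
$$p_0(y)\propto|y|^{-\gamma}\,1\{|y|\le B\},\qquad0<\gamma<1.$$

*Case 1: absolute deviation.* For $\ell(y)=|y|$, Condition D1(b) holds with $u_\pm=\pm B/2$. We have $\omega(u,t)\le2\cdot1\{|u|\le t\}$ and $K(t)=2\int_0^{|t|}P(0,y]\,dy$. Conditions D2 and D3 therefore hold with $\kappa=1-\gamma$. By Theorem 2, the best rate over all sieves and penalties is
$$n^{-s/(2(1-\gamma)s+d)}\tag{3.1}$$
in $\|\cdot\|_{n,q}$, for every $1\le q\le2-\gamma$. The same is true in $\|\cdot\|_q$ for smooth sieves. When $s>d/2$, unrestricted optimization already attains (3.1).

For $d=1$ and $s>1/2$, Theorem 1 of Shen and Wong (1994) gives $n^{-2s/((2-\gamma)(2s+1))}$ in $\|\cdot\|_{2-\gamma}$. The rate (3.1) is strictly faster, because
$$\tfrac12(2-\gamma)(2s+1)-\big(2(1-\gamma)s+1\big)=\gamma\big(s-\tfrac12\big)>0.$$

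*Case 2: all convex criteria.* Let $(1-w)P_2$ have density $\min(p_0,p_0(B/2))$, and take $u_0=B/2$. This density has bounded variation, so $d_H^2(P_2,P_2(\cdot-t))\le Ct$. Condition D4 holds with $\kappa=\min(1-\gamma,1/2)$. The best $L_1$-rate among the estimates of Theorem 3 is
$$n^{-s/(\min\{2(1-\gamma),\,1\}s+d)}.\tag{3.2}$$
The lower bound is Theorem 3, and for $\gamma\ge1/2$ it is attained in Case 1.

For $\gamma<1/2$, minimize the criterion $(|y|-B)_+$ over $\mathcal H(L)$. The minimum is zero, so $g=\hat\theta_n-\theta$ satisfies $|\varepsilon_i-g(X_i)|\le B$ for all $i$. Partition $[0,1]^d$ into cells of side $h\asymp n^{-1/(s+d)}$. Suppose $\sup_I|g|\ge x\ge Ch^s$ on a cell $I$. By Lemma 3(c), there are a sign $\sigma$ and one of a fixed number of subcubes of $I$ on which $\sigma g\ge x/2$. That subcube contains no observation with $\sigma\varepsilon_i<-B+x/2$. For $x\le2L$, this has probability at most $C\exp(-cnh^dx)$. Integration gives $\mathbb E\sup_I|g|\le C(h^s+(nh^d)^{-1})$, which proves (3.2).

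The minimum in (3.2) is caused by the jumps at $\pm B$. If instead $p_0(y)\propto|y|^{-\gamma}e^{-|y|}$, the square root of $\min(p_0,p_0(1))$ has a square integrable derivative. Condition D4 then holds with $\kappa=1-\gamma$, and absolute deviation is rate optimal among convex criteria, in the sense of Theorem 3, for every $\gamma$.

*Case 3: a faster estimate.* Estimates built from tests are known to exploit such singularities [Birgé (1983), Baraud, Birgé and Sart (2017)]. We give a short construction to make the comparison in the present norms.

Let $\delta=(D\log n/n)^{s/((1-\gamma)s+d)}$ and use cells of side $h\asymp\delta^{1/s}$. By Lemma 3(a), on each cell $I$ there is a $C_0\delta$-net of $\Theta$ in the supremum norm with at most $\delta^{-C}$ members, all in $\Theta$. Divide $I$ into the $k^d$ subcubes of Lemma 3(c), and put
$$\lambda=n(h/k)^d\,\mathbb P(|\varepsilon|\le\delta)\ge cD\log n.$$
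Accept a member $f$ if every subcube contains at least $\lambda/2$ observations with $|Y_i-f(X_i)|\le(C_0+1)\delta$. Estimate $\theta$ on $I$ by the first accepted member, or by zero if there is none.

For the member nearest to $\theta$, all these counts have mean at least $\lambda$. If $\sup_I|f-\theta|\ge x\delta$ for a large constant $x$, then $|f-\theta|\ge x\delta/2$ on some subcube. The count there has mean at most $Cx^{-\gamma}\lambda\le\lambda/4$. For large $D$, Chernoff's inequality and a union bound show that the error is at most $x\delta$ everywhere, with probability tending to one uniformly in $\theta$.

Since $1-\gamma<\min\{2(1-\gamma),1\}$, both (3.1) and (3.2) are polynomially slower than the minimax rate.

**EXAMPLE 2** (Least squares). Let the errors have any law with mean zero and finite positive variance. Conditions D1–D3 hold for $\ell(y)=y^2$ with $\kappa=1$. The best rate at the design points, over all sieves and penalties, is therefore exactly $n^{-s/(2s+d)}$. For uniform errors, the argument of Case 2 with $\gamma=0$ gives another estimate with rate $n^{-s/(s+d)}$.

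## 4. Technical proofs

Condition D1 implies
$$|\psi(u)-\psi(v)|\le C(1+|u-v|)\quad\text{for all }u,v.\tag{4.1}$$
Together with Condition D2, this gives, for all $t\ge0$ and $0<\delta\le1$,
$$\mathbb E\,\omega(\varepsilon,t)\le C(t^\kappa+t)\le C\delta^{\kappa-1}(\delta+t).\tag{4.2}$$

An arbitrary sieve might concentrate its errors on the few observations that lie near a kink of $\ell$. Lemma 1 rules this out. Its first step is the standard exchange argument of monotone comparative statics [Topkis (1978)].

**LEMMA 1.** *Assume Conditions D1 and D2. Let $\mathcal B\subset\mathbb R^n$ be compact, and let $j:\mathcal B\to[0,\infty]$ be lower semicontinuous and somewhere finite. Let $e(u)$ be the lexicographically smallest minimizer over $\mathcal B$ of $n^{-1}\sum_i\ell(u_i-e_i)+j(e)$. Let $\xi_1,\dots,\xi_n$ be independent, with laws between $P/2$ and $3P/2$. Then, for $t\ge0$ and $0<\delta\le1$,*
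$$\mathbb E\,\omega\big(\xi_i,t+|e_i(\xi)|\big)\le C\delta^{\kappa-1}\big(\delta+t+\mathbb E|e_i(\xi)|\big),$$
*where $C$ does not depend on $n$, $\mathcal B$ or $j$.*

**PROOF.** The sets of minimizers are compact and have a closed graph, so $e(\cdot)$ is well defined and Borel. Under D1(a), the claim follows from $\omega(u,t)\le A_1t$.

Assume D1(b). We first show that $e_i(u)$ is nondecreasing in $u_i$. Let $u$ and $\tilde u$ differ only in that $u_i<\tilde u_i$. Put $e=e(u)$ and $\tilde e=e(\tilde u)$, and suppose $e_i>\tilde e_i$. By convexity,
$$\ell(u_i-\tilde e_i)+\ell(\tilde u_i-e_i)\le\ell(u_i-e_i)+\ell(\tilde u_i-\tilde e_i).$$
Exchanging $e$ and $\tilde e$ thus does not increase the sum of the two objectives. Both vectors then solve both problems, and the lexicographic rule forces $e=\tilde e$, a contradiction.

Now condition on all coordinates except $\xi_i$, so that $e_i=\varphi(\xi_i)$ with $\varphi$ nondecreasing. On $[u_-,u_+]$ we have
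$$|\varphi|\le\bar e:=\max\{\varphi(u_+),-\varphi(u_-)\}.$$
Also $|\varphi|\ge\bar e$ throughout $[u_+,\infty)$ or throughout $(-\infty,u_-]$. Hence $\bar e\le C\,\mathbb E|\varphi(\xi_i)|$. Finally,
$$\omega(\xi_i,t+|e_i|)\le\omega(\xi_i,t+\bar e)+A_1(t+|e_i|).$$
Apply (4.2) to the first term and remove the conditioning. □

We identify a function with its vector of values at the design points.

**LEMMA 2** (A coupling). *Suppose $\psi(\varepsilon)$ is not almost surely constant. There are positive constants $w,b_0,C_0$, depending only on $\psi$ and $P$, with the following property. Let $T\subset\mathbb R^n$ be finite, with $|T|\ge2$, and let $\tau>0$. Suppose $T$ has diameter at most $\delta$ in $\|\cdot\|_{n,2}$ and at most $1/(2\tau)$ in $\|\cdot\|_{n,\infty}$. Then there are random pairs $(\theta,\varepsilon)$, $(\theta',\varepsilon')$ and a $\sigma$-field $\mathcal G\supset\sigma(\theta,\theta')$ such that, with $\Delta=\theta'-\theta$ and $F_i=\{\varepsilon_i\ne\varepsilon_i'\}$:*

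(i) *Each pair has law $\mathrm{Unif}(T)\otimes P^n$, and the two pairs are conditionally i.i.d. given some $\sigma$-field.*

(ii) $\mathbb P(\theta=\theta')\le(n\tau^2\delta^2+1)/\log|T|$.

(iii) *Given $\mathcal G$, the pairs $(\varepsilon_i,\varepsilon_i')$ are independent, the laws of $\varepsilon_i$ and $\varepsilon_i'$ lie between $P/2$ and $3P/2$, and $\mathbb P(F_i\mid\mathcal G)=w\tau|\Delta_i|/3$.*

(iv) *Both $\mathbb P(F_i\mid\mathcal G,\varepsilon)$ and $\mathbb P(F_i\mid\mathcal G,\varepsilon')$ are at most $\tau|\Delta_i|$.*

(v) *$|\varepsilon_i-\varepsilon_i'|\le C_0$ and $\Delta_i(\psi(\varepsilon_i)-\psi(\varepsilon_i'))\ge b_0|\Delta_i|1_{F_i}$.*

**PROOF.** Choose bounded sets $E_+,E_-$ of positive probability, and $b_0>0$, such that $\psi(u)-\psi(v)\ge b_0$ for $u\in E_+$ and $v\in E_-$. Put $w=\min(P(E_+),P(E_-))$ and $P_\pm=P(\cdot\mid E_\pm)$. Then $P=wP_++wP_-+(1-2w)P_0$ for some law $P_0$.

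Generate i.i.d. pairs $(\varepsilon_i^+,\varepsilon_i^-)$ as follows. With probability $2w$, draw from $P_+\otimes P_-$. Otherwise let $\varepsilon_i^+=\varepsilon_i^-$ have law $P_0$. The two marginal laws average to $P$. Let $U_1,\dots,U_n$ be further independent variables, uniform on $[0,1]$.

Independently of all these, run the following artificial experiment. Fix $\theta^*\in T$ and put $\mu_i(\theta)=\tau(\theta_i-\theta_i^*)\in[-\frac12,\frac12]$. Draw $\theta$ uniformly from $T$. Given $\theta$, draw independent signs $Z_i$ with means $\mu_i(\theta)$. Then draw $\theta'$ from the posterior law of $\theta$ given $Z$, conditionally independently of $\theta$. Define
$$\pi_i(\theta)=\frac12+\frac{Z_i-\mu_i(\theta)}6\in\Big[\frac14,\frac34\Big].$$
Set $\varepsilon_i=\varepsilon_i^+$ if $U_i\le\pi_i(\theta)$, and $\varepsilon_i=\varepsilon_i^-$ otherwise. Define $\varepsilon_i'$ in the same way from $\pi_i(\theta')$. Let $\mathcal G=\sigma(\theta,\theta',Z)$.

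Given $\theta$ alone, the events $\{U_i\le\pi_i(\theta)\}$ are independent and have probability exactly $1/2$. So $\varepsilon$ has law $P^n$ and is independent of $\theta$. The two pairs are conditionally i.i.d. given $(Z,U,\varepsilon^+,\varepsilon^-)$. This proves (i).

A sign with mean $\mu$ has Kullback–Leibler divergence at most $\mu^2$ from a fair sign. The mutual information between $\theta$ and $Z$ is therefore at most $n\tau^2\delta^2$, and Fano's inequality gives (ii).

Since $\pi_i(\theta)-\pi_i(\theta')=\tau\Delta_i/6$, statements (iii) and (v) follow from the construction. In particular, on $F_i$ we have $\varepsilon_i\in E_+$ and $\varepsilon_i'\in E_-$ if $\Delta_i>0$, and the reverse if $\Delta_i<0$. Finally,
$$\mathbb P(F_i,\ \varepsilon_i\in\cdot\mid\mathcal G)=\tfrac13\tau|\Delta_i|\,wP_\pm\le\tfrac13\tau|\Delta_i|\,P\le\tau|\Delta_i|\,\mathbb P(\varepsilon_i\in\cdot\mid\mathcal G),$$
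where the sign is that of $\Delta_i$. Conditional independence and symmetry give (iv). □

**PROOF OF THEOREM 1.** Let $M\ge1$ be a constant to be chosen, and put
$$D=3(M^2+1)/\zeta^2,\qquad c=1/M,\qquad\tau=M\delta^{\kappa-1}.$$
The constants $C$ and $C_1$ below do not depend on $M$. Since $q'\ge2$ and $D\ge2M$, Lemma 2 applies to $T$.

*Step 1: local minimizers.* Let $\mathcal B=\{e:\|e\|_{n,q}\le c\delta\}$. For $\theta\in T$, let $j_\theta$ be the largest lower semicontinuous minorant on $\mathcal B$ of
$$e\mapsto\inf\{J_n(f):f\in\Theta_n,\ f(X_i)=\theta_i+e_i\text{ for all }i\},$$
where $\inf\emptyset=\infty$. Let $e^\theta(u)$ be the minimizer of Lemma 1 for $j=j_\theta$. If $j_\theta\equiv\infty$, put $e^\theta\equiv0$; the bound in Lemma 1 still holds.

Let $S_\theta$ be the set of $u\in\mathbb R^n$ such that, for the responses $\theta+u$,
$$\frac1n\sum_i\ell\big(u_i-e^\theta_i(u)\big)+j_\theta\big(e^\theta(u)\big)\le\inf_{\Theta_n}R_n+\eta_n.\tag{4.3}$$
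This set is Borel, because each side is an infimum of continuous functions of $u$. If $\|\hat\theta_n-\theta\|_{n,q}\le c\delta$, the error vector belongs to $S_\theta$. By Lemma 2(i) and Jensen's inequality,
$$\Big(\frac1{|T|}\sum_{\theta\in T}P^n(S_\theta)\Big)^2\le\mathbb P(\varepsilon\in S_\theta,\ \varepsilon'\in S_{\theta'}).\tag{4.4}$$
It suffices to bound the right side by $\zeta^2$.

*Step 2: eliminating the sieve and the penalty.* Write $e=e^\theta(\varepsilon)$ and $e'=e^{\theta'}(\varepsilon')$. By continuity of $\ell$, for the responses $\theta+\varepsilon$ we have
$$\inf_{\Theta_n}R_n\le\frac1n\sum_i\ell(\varepsilon_i-\Delta_i-e_i')+j_{\theta'}(e').$$
The same holds with the two samples exchanged. On the event in (4.4), both penalty terms are finite. Adding the two versions of (4.3) gives
$$\frac1n\sum_iQ_i\ge-2\eta_n\ge-2\delta^{1+\kappa},\tag{4.5}$$
where
$$Q_i=\big[\ell(\varepsilon_i'+\Delta_i-e_i)-\ell(\varepsilon_i-e_i)\big]+\big[\ell(\varepsilon_i-\Delta_i-e_i')-\ell(\varepsilon_i'-e_i')\big].$$

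*Step 3: a pointwise bound.* Put $\omega_i=\omega(\varepsilon_i,|\Delta_i|+|e_i|)$ and $\omega_i'=\omega(\varepsilon_i',|\Delta_i|+|e_i'|)$. We claim that
$$Q_i\le-b_0|\Delta_i|1_{F_i}+|\Delta_i|(\omega_i+\omega_i')+C1_{F_i}(|e_i|+|e_i'|).\tag{4.6}$$
Off $F_i$, the two brackets are at most $\Delta_i\psi(\varepsilon_i)+|\Delta_i|\omega_i$ and $-\Delta_i\psi(\varepsilon_i)+|\Delta_i|\omega_i'$, so (4.6) holds.

On $F_i$, use (4.1) with $|\varepsilon_i-\varepsilon_i'|\le C_0$ and $|\Delta_i|\le1$. It shows that the brackets are $C$-Lipschitz in $e_i$ and $e_i'$, respectively. At $e_i=e_i'=0$ their sum is
$$\ell(\varepsilon_i'+\Delta_i)-\ell(\varepsilon_i')+\ell(\varepsilon_i-\Delta_i)-\ell(\varepsilon_i)\le-\Delta_i\big(\psi(\varepsilon_i)-\psi(\varepsilon_i')\big)+|\Delta_i|(\omega_i+\omega_i').$$
Lemma 2(v) now gives (4.6). Write the average of (4.6) over $i$ as
$$\frac1n\sum_iQ_i\le-b_0G+V,\qquad G=\frac1n\sum_i|\Delta_i|1_{F_i},\quad V\ge0.$$

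*Step 4: the negative term dominates.* Let $\tilde e_i=\mathbb E(|e_i|+|e_i'|\mid\mathcal G)$. Hölder's inequality gives $n^{-1}\sum_i|\Delta_i|\tilde e_i\le2c\delta^2$. Apply Lemma 1 conditionally on $\mathcal G$, and use Lemma 2(iv), to obtain
$$\mathbb E(V\mid\mathcal G)\le\frac{C\delta^{\kappa-1}}n\sum_i|\Delta_i|\big(\delta+|\Delta_i|+\tilde e_i\big)+\frac{C\tau}n\sum_i|\Delta_i|\tilde e_i\le C_1\delta^{1+\kappa}.$$
The last step uses $c\tau=\delta^{\kappa-1}$. Thus $V\le3C_1\zeta^{-2}\delta^{1+\kappa}$, except with probability at most $\zeta^2/3$.

By Lemma 2(ii), (2.1) and $n\delta^{2\kappa}\ge1$, we have $\mathbb P(\theta=\theta')\le(M^2+1)/D=\zeta^2/3$. When $\theta\ne\theta'$,
$$\bar G:=\mathbb E(G\mid\mathcal G)=\tfrac13w\tau\|\Delta\|_{n,2}^2\ge\tfrac13wa^2M\delta^{1+\kappa},\qquad\operatorname{Var}(G\mid\mathcal G)\le\delta^{1-\kappa}\bar G/n.$$
Chebyshev's inequality then gives $\mathbb P(G<\bar G/2\mid\mathcal G)\le12/(wa^2M)$.

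Choose $M$ so large that
$$\frac{12}{wa^2M}\le\frac{\zeta^2}3\qquad\text{and}\qquad\frac{b_0wa^2M}6>\frac{3C_1}{\zeta^2}+2.$$
Then (4.5) fails with probability at least $1-\zeta^2$. By (4.4), the theorem follows. □

**PROOF OF COROLLARY 1.** Take $D$ from Theorem 1 and put $t=\min\{1/(2LD),(a/D)^{1/2}\}$. Shrink the given set by the factor $t$ toward one of its members. The result lies in $\Theta$ and satisfies (2.1) and (2.2) with $q=2$ and $\delta=tr$. Theorem 1 applies provided $nr^2\ge t^{-2}$ and $\eta_n\le t^2r^2$. □

For a cube $I$ of side $h$, let $\Pi g$ be the $L_2(I)$-projection of $g$ onto polynomials of degree at most $p$. Put $\bar g_I=h^{-d}\int_I|g|$.

**LEMMA 3.** *There are a constant $C$ and an integer $k$, depending only on $s$ and $d$, such that the following hold for $g\in\mathcal H(L)$.*

(a) *In coordinates that map $I$ onto the unit cube, the coefficients of $\Pi g$ are bounded by $C\bar g_I$. Also $\sup_I|g-\Pi g|\le CLh^s$, and hence $\sup_I|g|\le C(\bar g_I+Lh^s)$.*

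(b) *If $[0,1]^d$ is partitioned into cubes of side $h$, each containing at most $2nh^d$ design points, then $\|g\|_{n,q}\le C(\|g\|_q+Lh^s)$ for $q\ge1$.*

(c) *Divide $I$ into $k^d$ equal subcubes. If $x=\sup_I|g|\ge CLh^s$, then on one of them either $g\ge x/2$ throughout or $g\le-x/2$ throughout.*

**PROOF.** The coefficients of $\Pi g$ are integrals of the rescaled $g$ against fixed polynomials. This gives the first bound, and it shows that $\Pi$ is bounded in the supremum norm. Since $\Pi$ fixes the Taylor polynomial of $g$, the rest of (a) follows. Summing over cubes and applying Jensen's inequality gives (b). By (a), the oscillation of $g$ on a subcube is at most a constant times $x/k+Lh^s$. This is at most $x/2$ for suitable $k$ and $C$, which proves (c). □

The last two proofs use a common partition. Let $h=1/\lceil n^{1/(2\kappa s+d)}\rceil$, and divide $[0,1]^d$ into $N=h^{-d}$ cells. With $m=nh^d$,
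$$h^s\asymp\delta_n,\qquad m\le h^{-2\kappa s},\qquad m\asymp\delta_n^{-2\kappa}.$$
Fix an infinitely differentiable $\phi$ with values in $[0,1]$, compact support in $(0,1)^d$, and $\phi=1$ on $[\frac14,\frac34]^d$. Let $\phi_I$ be its copy on the cell $I$. Call the corresponding central cube of side $h/2$ the *core* of $I$. For all sufficiently small $c_0>0$, the functions
$$\theta_v=\delta\sum_Iv_I\phi_I,\qquad\delta=c_0h^s,\quad v\in\{0,1\}^N,\tag{4.7}$$
belong to $\mathcal H(L_1)\subset\Theta$.

**PROOF OF THEOREM 2.** (a) For $N\ge8$, the Varshamov–Gilbert lemma [Tsybakov (2009), Lemma 2.9] supplies at least $2^{N/8}$ vectors $v$ at mutual Hamming distance at least $N/8$. Let $T$ be the corresponding functions (4.7).

By Chernoff's inequality, with probability tending to one every core contains at least $2^{-d-1}m$ design points. On this event and for large $n$, (2.2) holds with $q=1$ and $a=2^{-d/2-2}$. Moreover, $n\delta^{2\kappa}\to\infty$ and $n\delta^{2\kappa}\le c_0^{2\kappa}N$, so (2.1) holds if $c_0$ is small. Apply Theorem 1 conditionally on the design and integrate. As $T$ does not depend on the design, the first assertion follows.

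For smooth sieves, apply Lemma 3(b) to cubes of side $h/k_1$, where $k_1$ is a fixed integer. With probability tending to one,
$$\|\hat\theta_n-\theta\|_{n,1}\le C\big(\|\hat\theta_n-\theta\|_1+(L+L')k_1^{-s}h^s\big).$$
Taking $k_1$ large gives the second assertion.

(b) Put $q=1+\kappa$, so that $q'=1+1/\kappa\ge2$. For $r\ge\delta_n$, let $\mathcal F_r=\{f-\theta:f\in\Theta_n,\ \|f-\theta\|_q\le r\}$, and define
$$\nu_n(g)=\frac1n\sum_i\big[\ell(\varepsilon_i-g(X_i))-\ell(\varepsilon_i)\big]-\int K(g(x))\,dx.$$
By (4.1), the map $t\mapsto\ell(\varepsilon_i-t)$ is Lipschitz on $[-2L,2L]$ with constant $b_i=|\psi(\varepsilon_i)|+C$. Let $\sigma_i$ be independent random signs. Symmetrization and the contraction inequality [Ledoux and Talagrand (1991), Theorem 4.12] give
$$\mathbb E\sup_{\mathcal F_r}|\nu_n(g)|\le4\,\mathbb E\sup_{\mathcal F_r}\Big|\frac1n\sum_i\sigma_ib_ig(X_i)\Big|.$$
Split $g=\Pi g+(g-\Pi g)$, with $\Pi$ applied in each cell.

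For the first part, let $S_I=\sum_\chi|m^{-1}\sum_i\sigma_ib_i\chi(X_i)|$. Here $\chi$ ranges over the rescaled monomials of degree at most $p$ on $I$, extended by zero. Rosenthal's inequality and Condition D3 give
$$\mathbb ES_I^{q'}\le Cm^{-q'}(m^{q'/2}+m)\le Cm^{-q'/2}.$$
Also $N^{-1}\sum_I\bar g_I^{\,q}\le r^q$. By Lemma 3(a) and Hölder's inequality, the first part contributes at most
$$C\,\mathbb E\sup_{\mathcal F_r}\frac1N\sum_I\bar g_IS_I\le Crm^{-1/2}\le Cr\delta_n^\kappa.$$

For the second part, $|g-\Pi g|\le C\delta_n$, and the map $g\mapsto g-\Pi g$ is bounded in the supremum norm. Given the data, the process is sub-Gaussian for that norm multiplied by $n^{-1}(\sum_ib_i^2)^{1/2}$. By Dudley's entropy bound, it contributes at most
$$Cn^{-1/2}\int_0^{C\delta_n}\big(1+H(u,\Theta_n)\big)^{1/2}du,$$
where $H$ is the metric entropy in the supremum norm. We have $H(u,\Theta)\le Cu^{-d/s}$ [Kolmogorov and Tikhomirov (1959)]. For either choice of $\Theta_n$, the last display is therefore at most $Cn^{-1/2}\delta_n^{1-d/(2s)}=C\delta_n^{1+\kappa}$. Hence
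$$\mathbb E\sup_{\mathcal F_r}|\nu_n|\le Cr\delta_n^\kappa.\tag{4.8}$$

Condition D2 gives $K(t)=-t\,\mathbb E\psi(\varepsilon)+O(|t|^q)$ near zero. Since $K\ge0$ there, the linear term vanishes and $K(t)\le C|t|^q$. Compare $\hat\theta_n$ in (1.1) with a member of $\Theta_n$ that is uniformly within $\delta_n$ of $\theta$. On the event $r/2<\|\hat\theta_n-\theta\|_q\le r$, this yields
$$A_3(r/2)^q\le2\sup_{\mathcal F_r}|\nu_n|+C\delta_n^q.$$
For $r=2^j\delta_n$ and all large $j$, (4.8) and Markov's inequality bound the probability of this event by $C2^{-j\kappa}$. Summing over $j$ proves the claim for $\|\cdot\|_q$. Lemma 3(b) transfers it to $\|\cdot\|_{n,q}$. □

**PROOF OF THEOREM 3.** Use the family (4.7) and put $\xi=c_0^{\kappa/2}$, so that $m^{1/2}\delta^\kappa\le\xi^2$. Choose $u_1>u_0$ such that $P_2$ charges both $(u_1,\infty)$ and $(-\infty,-u_1)$, and let $u_2=(u_0+u_1)/2$. Take $n$ so large that $4\delta<\min(1,u_1-u_0)$. Let $\psi$ be the right derivative of $\ell_n$, and put $W=\psi(u_2)-\psi(-u_2)\ge0$. The constants in Steps 1 and 2 do not depend on $c_0$, $\ell_n$, $\Theta_n$ or $J_n$.

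*Step 1: a coupling on one cell.* Fix a cell $I$ and two members $\theta$ and $\theta'=\theta+\delta\phi_I$ of the family. Generate $(X_i,Y_i)$ under $\theta$, recording whether $\varepsilon_i$ comes from $P_1$ or $P_2$. Define $Y_i'$ as follows.

- If $\varepsilon_i$ comes from $P_1$, set $Y_i'=\theta'(X_i)+\varepsilon_i$.
- If $\varepsilon_i$ comes from $P_2$, exceeds $u_1$, and $X_i$ lies in the core of $I$, mark $i$ with probability $\xi m^{-1/2}$. For marked $i$, set $Y_i'=\theta(X_i)+\tilde\varepsilon_i$, where $\tilde\varepsilon_i$ is drawn from $P_2$ conditioned on $(-\infty,-u_1)$.
- In all other cases, set $Y_i'=Y_i$.

Marking changes $P_2$ into a law with relative density $1+O(\xi m^{-1/2})$. By Condition D4 and the convexity of $d_H^2$, the law of $(X_i,Y_i')$ is within squared Hellinger distance $Ch^d(\xi^2/m+\delta^{2\kappa})$ of the law of one observation under $\theta'$. The whole second sample is therefore within total variation distance $C\xi$ of a sample under $\theta'$.

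*Step 2: the two estimates are rarely both accurate.* Let $f$ and $f'$ be the estimates from the two samples, and suppose that
$$\sup_I|f-\theta|\le\delta/4,\qquad\sup_I|f'-\theta'|\le\delta/4.\tag{4.9}$$
Then $f'-f\ge\delta/2$ on the core. Exchanging $f$ and $f'$ changes the sum of the two objectives by $n^{-1}\sum_iQ_i$, where
$$Q_i=-\int_{f(X_i)}^{f'(X_i)}\big[\psi(Y_i-t)-\psi(Y_i'-t)\big]\,dt.$$
If $\sum_iQ_i\le0$, both functions solve both problems, and the rule for ties gives $f=f'$. So (4.9) implies $\sum_iQ_i>0$.

We now bound the terms under (4.9). If $Y_i=Y_i'$, then $Q_i=0$. If $i$ is marked, then $Y_i-t\ge u_2$ and $Y_i'-t\le-u_2$ throughout the integral, so $Q_i\le-\delta W/2$. If $X_i\in I$ and $\varepsilon_i$ comes from $P_1$, then
$$Q_i\le2\delta\big[\psi(\varepsilon_i+2\delta)-\psi(\varepsilon_i-2\delta)\big].$$
Let $V$ be the sum of these last brackets, and let $N_0$ be the number of marked indices. Then (4.9) implies $4V>WN_0$.

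By Fubini's theorem for the measure $d\psi$ on $(-u_2,u_2]$,
$$\mathbb EV\le mA_4(4\delta)^\kappa W\le C\xi^2m^{1/2}W.$$
The variable $N_0$ is binomial with mean $c_1\xi m^{1/2}\to\infty$, for some $c_1>0$. Markov's and Chebyshev's inequalities give
$$\mathbb P(4V>WN_0)\le C\xi+o(1).$$
This also holds when $W=0$, since then $V=0$. The factor $W$ has canceled, so the bound is uniform over convex criteria.

*Step 3: averaging over cells.* Call a cell $I$ *bad* if the estimation error exceeds $\delta/4$ in absolute value somewhere on $I$. Fix $c_0$ small. For large $n$, Steps 1 and 2 give
$$\mathbb P_\theta(I\text{ is bad})+\mathbb P_{\theta'}(I\text{ is bad})\ge\tfrac12$$
for every cell and every pair as in Step 1. Average over $v\in\{0,1\}^N$, as in Assouad's lemma. For some $\theta_v$, the expected fraction of bad cells is at least $1/4$. This fraction is then at least $1/8$ with probability at least $1/7$.

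On a bad cell, apply Lemma 3(a) to a subcube of side $h/k_1$ that contains a point of largest error. This gives
$$\frac\delta4\le C\Big(k_1^dh^{-d}\int_I|\hat\theta_n-\theta_v|+(L+L')k_1^{-s}h^s\Big).$$
For a large fixed $k_1$, it follows that $\int_I|\hat\theta_n-\theta_v|\ge c\delta_nh^d$. Summing over the bad cells proves the theorem. □
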